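\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PN}{\widehat{P}_N}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cube}{\mathbb{B}}
\newcommand{\Pstar}{P^{\star}}
\newcommand{\Pwin}{P^{\bullet}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
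\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{A Sharp Master Inequality:\\
Gibbs Conditioning for Exchangeable Sequences\\ on General State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We condition an exchangeable sequence on the event that $r$ empirical moments of
its first $N$ terms fall in a convex window of tolerance $\varepsilon$. For a finite
alphabet and a fixed regular component, Polson and Zantedeschi show that a block of
$m$ coordinates is within $O(m\varepsilon+m\sqrt{\log N/N}+m^2/N)$ of a product
$I$-projection in total variation. We prove a master inequality for an arbitrary
Polish space, an arbitrary prior, and an arbitrary closed convex window. For bounded
moment functions and $m\le N/2$, the posterior-averaged relative entropy between the
block law and the product of window projections is at most $(C_r+8\Gamma_N)\,m/N$.
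Here $C_r$ depends only on $r$, and $\Gamma_N$ is the gain in log-probability when
the window is widened by an amount of order $1/N$. No positivity, nondegeneracy,
lattice, or density condition is needed, and unbounded moment functions are covered
under a moment condition on an exponential tilt. The order of the bound is optimal
jointly in $m$, $N$, and $\Gamma_N$. In regular models $\Gamma_N$ is bounded, and the
earlier rate improves to the optimal $\sqrt m\,(\varepsilon+N^{-1/2})$. This gives
the continuous, mixture-level theorem with rates that Polson and Zantedeschi left
open. We also show that two of the three hypotheses of their projected de Finetti
limit are redundant, and that the third cannot be dropped.
\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; Gibbs conditioning; $I$-projection;
Growing blocks; Concentration function.

\section{Introduction}
\label{sec:intro}

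An exchangeable sequence is i.i.d.\ given its directing measure. An i.i.d.\ sample
conditioned on its empirical moments looks locally like a sample from an
$I$-projection. \citet{pz} combine these facts into a theory of prediction under
moment constraints, built on a finite-horizon master inequality. Their inequality
comes from counting types, so it requires a finite alphabet, and it is informative
only for blocks shorter than $\sqrt{N/\log N}$. This paper replaces the count by a
comparison between half of the horizon and all of it. The resulting inequality holds
on general spaces, averages over any prior, and has the optimal order.

\subsection{The constrained experiment}
\label{sec:experiment}

Let $\X$ be a Polish space and $\Pi$ a prior on the laws on $\X$. Under $\Pr$, draw
$\mu\sim\Pi$ and then $X_1,X_2,\dots$ i.i.d.\ $\mu$; write $\Pr_\mu$ for the law
given $\mu$. Fix a measurable $g:\X\to\Real^r$ and a nonempty closed convex set
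$W\subseteq\Real^r$, and put $W_t=W+t\cube$ with $\cube=[-1,1]^r$. For a horizon $N$
and a tolerance $\varepsilon=\varepsilon_N\ge0$, the constraint is
\[
E_N=\{\langle g,\PN\rangle\in W_\varepsilon\},\qquad
\PN=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \langle g,Q\rangle=\int g\,dQ .
\]
The polyhedral windows of \citep{pz} arise when $W$ is a product of points
$\{\alpha_j\}$ and half-lines $[\alpha_j,\infty)$.

Suppose $\Pr(E_N)>0$. Given $E_N$, any $m$ coordinates in the horizon have the law
\begin{equation}
\label{eq:mix}
\Qbb_N^{(m)}=\int L_{m,\mu}\,\Pi_N(d\mu),\qquad
L_{m,\mu}=\Pr_\mu(X_{1:m}\in\cdot\mid E_N),
\end{equation}
where $\Pi_N(d\mu)=\Pr_\mu(E_N)\Pi(d\mu)/\Pr(E_N)$ is the constraint posterior. We
compare $L_{m,\mu}$ with products of two $I$-projections of $\mu$: the law
$\Pwin_\mu$ for the window $W_\varepsilon$, and the law $\Pstar_\mu$ for $W$ itself.

\subsection{A Bernoulli example}

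\begin{example}[Long Bernoulli blocks]
\label{ex:bern}
Take $\mu=\Ber(0.2)$, $g(x)=x$, $W=\{0.8\}$, and $\varepsilon=N^{-1/2}$, the running
example of \citep{pz}. The bound proved there shows that $L_{m,\mu}$ is close to
$\Ber(0.8)^{\otimes m}$ when $m=o(\sqrt{N/\log N})$. Widening the window by $O(1/N)$
admits a bounded number of new values of $\sum_iX_i$, and multiplies its probability
by a bounded factor. Theorem~\ref{thm:master} turns this single observation into an
error $O(\sqrt{m/N})$, which vanishes for every $m=o(N)$.
\end{example}

\subsection{Prior art and contribution}
\label{sec:contribution}

Conditional limit theorems for a fixed block are due to \citet{vcc} and
\citet{csiszar84}. The standard quantitative tool is Csisz\'ar's inequality
\begin{equation}
\label{eq:csiszar}
\KL{L_{m,\mu}}{(\Pwin_\mu)^{\otimes m}}
\le\frac1{\lfloor N/m\rfloor}\log\frac{e^{-N\KL{\Pwin_\mu}{\mu}}}{\Pr_\mu(E_N)} .
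\end{equation}
The logarithm on the right is already of order $\log N$ for a half-space
\citep{bahadurrao}. By this route \citet{dz} treat blocks $m=o(N/\log N)$ for
finite-dimensional statistics, and they reach $m=o(N)$ under additional regularity;
\citet{dk} consider Banach-valued statistics. For exact sums in regular exponential
families, \citet{df} obtain an error of order $m/N$ in total variation. Shrinking
windows on general spaces are studied by \citet{cg}. They prove convergence of fixed
blocks for tolerances of order $N^{-1/2}$, and of order $1/N$ when $r=1$, and note in
their Remark~3.6 that they have no explicit rate. More recently, \citet{balsubramani}
analyzes the dependence that conditioning creates in the whole sample, and \citet{lh}
find the threshold $m=o(N)$, and the effect of the tolerance on it, for regular moment
constraints on finite-dimensional quantum samples.

The rates in these works concern one i.i.d.\ source. The formulation with a prior is
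that of \citep{pz}; the companion paper \citep{pz2} treats a single baseline on a
finite partition. Theorem~3 and Corollary~1 of \citep{pz} give
\begin{equation}
\label{eq:old}
\TV{L_{m,\mu}-(\Pstar_\mu)^{\otimes m}}
=O\Big(m\varepsilon+m\sqrt{\tfrac{\log N}N}+\tfrac{m^2}N\Big)
\end{equation}
for a finite alphabet, a positive baseline, a polyhedral constraint, an interior
projection, and a Lipschitz-stable window. Their Theorem~4 passes to the mixture
under three hypotheses: (i) convergence of $\Pi_N$, (ii) continuity of
$\mu\mapsto\Pstar_\mu$, and (iii) posterior-averaged convergence of the components.
They leave open a continuous version with rates, and the uniqueness of the limit.

Our main result is Theorem~\ref{thm:master}. It replaces the logarithm in
\eqref{eq:csiszar} by the log-ratio of the probabilities of two nearby windows. The
polynomial prefactor cancels in such a ratio, and the ratio may be computed after
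mixing over the prior. For bounded $g$ there is no regularity hypothesis.
Corollary~\ref{cor:single} deduces an entropy bound $O(m/N)$ for a regular baseline
and any convex set with interior, with no condition on the boundary of the set or on
the arithmetic of $g$. It also improves \eqref{eq:old} to
$O(\sqrt m(\varepsilon+N^{-1/2}))$ and removes the stability hypothesis.
Theorem~\ref{thm:sharp} and Section~\ref{sec:bern} give matching lower bounds.
Theorem~\ref{thm:limit} is the continuous mixture-level theorem with rates; it also
disposes of (ii) and (iii) on a finite alphabet. Section~\ref{sec:osc} answers the
uniqueness question in the negative.

Several ingredients are borrowed. The entropy identities are Csisz\'ar's
\citep{csiszar75,csiszar84}, and the change of measure is the dominating-point method
of \citet{ney}. Writing a block density through the sum of the remaining coordinates
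is as in \citep{df}. The Fourier bound on small cubes follows \citet{esseen}, and
inner windows and rounding of types are used in \citep{pz}. The new steps are a
comparison bound that is uniform over convex sets and degenerate covariances
(Proposition~\ref{prop:compare}), and its use at the projection onto a slightly
\emph{larger} window, where the Lagrange multiplier cancels.

Section~\ref{sec:background} collects the entropy facts, Section~\ref{sec:master}
states the master inequality, and Section~\ref{sec:limit} derives the limit theorem.
Sections~\ref{sec:examples} and~\ref{sec:discussion} contain examples and discussion.
The proofs for Section~\ref{sec:master} are in Appendix~\ref{app:proofs}.

\section{Projections and exchangeable blocks}
\label{sec:background}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. Total
variation takes values in $[0,1]$, so Pinsker's inequality reads
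$2\TV{Q-P}^2\le\KL QP$. The symbol $C_r$ denotes a constant depending only on $r$,
which may change between occurrences.

\subsection{\texorpdfstring{$I$}{I}-projections and supporting tilts}
\label{sec:tilts}

Let $\cE_t$ be the set of laws $Q$ that integrate $g$ and satisfy
$\langle g,Q\rangle\in W_t$. Put $I_t=I_t(\mu)=\inf_{Q\in\cE_t}\KL Q\mu$. A minimizer
$P$ with $I_t<\infty$ is the $I$-projection, and it satisfies
\begin{equation}
\label{eq:pyth}
\KL QP\le\KL Q\mu-I_t,\qquad Q\in\cE_t .
\end{equation}
It exists if $I_t<\infty$ and $\cE_t$ is closed in total variation, as it is for
bounded $g$ \citep{csiszar75}. The laws $\Pstar_\mu$ and $\Pwin_\mu$ correspond to
$t=0$ and $t=\varepsilon$. As unique minimizers of a Borel function they are
universally measurable in $\mu$.

Let $\psi(\lambda)=\log\int e^{\lambda\cdot g}d\mu$ and
$d\mu_\lambda=e^{\lambda\cdot g-\psi(\lambda)}d\mu$. If $\mu_\lambda$ has mean
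$a=\langle g,\mu_\lambda\rangle$, then for every $Q$ integrating $g$,
\begin{equation}
\label{eq:tilt}
\KL Q\mu=\KL Q{\mu_\lambda}+\KL{\mu_\lambda}\mu+\lambda\cdot(\langle g,Q\rangle-a).
\end{equation}
We say that $\mu_\lambda$ \emph{supports} a closed convex set $F$ if $a\in F$ and
$\lambda\cdot(w-a)\ge0$ for all $w\in F$. By \eqref{eq:tilt}, a tilt supporting $W_s$
is the $I$-projection on $\cE_s$. Since
$\inf_{W_t}\lambda\cdot w=\inf_W\lambda\cdot w-t|\lambda|_1$, it also satisfies
\begin{equation}
\label{eq:slope}
\inf_{w\in W_t}\lambda\cdot(w-a)=(s-t)|\lambda|_1,\qquad
I_t\ge I_s+(s-t)|\lambda|_1\qquad(t\ge0).
\end{equation}

Supporting tilts come from the concave, upper semicontinuous function
\[
\Phi_F(\lambda)=\inf_{w\in F}\lambda\cdot w-\psi(\lambda).
\]
Suppose $\Phi_F$ has a finite local maximum at an interior point $\lambda$ of
$\{\psi<\infty\}$. Then $a=\nabla\psi(\lambda)$ is a supergradient of the first term,
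which says exactly that $\mu_\lambda$ supports $F$. In particular,
\begin{equation}
\label{eq:exist}
\text{if $g$ is bounded, $I_t<\infty$, and $s>t$, then $W_s$ has a supporting tilt.}
\end{equation}
Indeed, $\lambda\cdot\langle g,Q\rangle-\psi(\lambda)\le\KL Q\mu$ gives
$\Phi_{W_s}(\lambda)\le I_t-(s-t)|\lambda|_1$, so the maximum is attained.

\subsection{Entropy of exchangeable blocks}

Let $L_m$ be the $m$-coordinate marginal of an exchangeable law $L_n$. For every law
$P$ and $m\le n$,
\begin{align}
\KL{L_m}{P^{\otimes m}}&=\KL{L_m}{L_1^{\otimes m}}+m\KL{L_1}P,\label{eq:split}\\
\KL{L_m}{P^{\otimes m}}&\le\frac mn\,\KL{L_n}{P^{\otimes n}}.\label{eq:han}
\end{align}
The first is Csisz\'ar's identity \citep{csiszar84}. The second holds because the
chain-rule increments $\Ex\,\KL{\mathcal L(X_{j+1}\mid X_{1:j})}{P}$ are nondecreasing
in $j$, by convexity and exchangeability.

\section{The half-horizon proof and master inequality}
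\label{sec:master}

\subsection{Window sensitivity}

A centered random vector $Y$ in $\Real^r$ has \emph{scale} $b>0$ if
\begin{equation}
\label{eq:scale}
\Ex\big[(u\cdot Y)^2|Y|^{2r}\big]\le b^{2r}\,\Ex(u\cdot Y)^2<\infty
\qquad\text{for all }u\in\Real^r .
\end{equation}
This holds whenever $|Y|\le b$, however degenerate the covariance. A law $P$ on $\X$
has scale $b$ if $g(X)-\langle g,P\rangle$ does for $X\sim P$.

Given $b$, put $\rho=c_rb$, where $c_r$ is the constant of
Proposition~\ref{prop:compare} below. The widened constraint and the \emph{window
sensitivities} of the mixture and of a component are
\begin{equation}
\label{eq:gamma}
E_N^+=\{\langle g,\PN\rangle\in W_{\varepsilon+2\rho/N}\},\qquad
\Gamma_N=\log\frac{\Pr(E_N^+)}{\Pr(E_N)},\qquad
\gamma_N(\mu)=\log\frac{\Pr_\mu(E_N^+)}{\Pr_\mu(E_N)} .
\end{equation}
We allow $b$ to be a measurable function of $\mu$, in which case $E_N^+$ is an event
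for the pair $(\mu,X_{1:N})$.

\subsection{Standing assumptions}

The master inequality holds under either one of the following.
\begin{description}
\item[(B)] \emph{Bounded moments.} $|g(x)-g(x')|\le b$ for all $x,x'\in\X$.
\item[(U)] \emph{Unbounded moments.} For $\Pi$-almost every $\mu$, the sets
$W_\varepsilon$ and $W_{\varepsilon+\rho/N}$ have supporting tilts, and the second
tilt has scale $b=b(\mu)$.
\end{description}
Two further conditions are used only in applications.
\begin{description}
\item[(R)] \emph{Regular component.} A law $\mu$ is \emph{$M$-regular} if $W$ has a
supporting tilt $\Pstar_\mu=\mu_{\lambda^\star}$, with mean $a^\star$, such that
\[
|\lambda^\star|_1\le M,\qquad \int e^{|g-a^\star|/M}\,d\Pstar_\mu\le M,\qquad
\operatorname{Cov}_{\Pstar_\mu}(g)\succeq M^{-1}\mathrm{Id}.
\]
\item[(F)] \emph{Finite alphabet.} $\X=\{1,\dots,k\}$, the set $W$ is a product of
points and half-lines $[\alpha_j,\infty)$, $\varepsilon_N\to0$,
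$N\varepsilon_N>c_{\mathrm{rnd}}:=k\max_j\|g_j\|_\infty$, and
$I^\star:=\inf_{\supp\Pi}I_0<\infty$.
\end{description}
Condition (F) is the setting of \citep{pz} without its positivity, interiority, and
stability assumptions. It implies (B).

\subsection{The comparison bound and the master inequality}

Over the whole horizon, a constrained sample is typically at entropy distance of order
$\log N$ from the product law, because its sum is pinned. The first half of the sample
is not pinned, since the second half can compensate for its fluctuations. The next
result measures the cost of that compensation.

\begin{proposition}[Half-horizon comparison]
\label{prop:compare}
There are constants $c_r,C_r>0$ with the following property. Let $Y_1,\dots,Y_N$ be
i.i.d.\ centered vectors in $\Real^r$ with scale $b$, and let $S_n=\sum_{i\le n}Y_i$.
There is a norm $\|\cdot\|$ on $\Real^r$, with $\Ex\|S_n\|^{2r}\le C_r$ for $n\le N$,
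such that every closed convex $G\supseteq c_rb\,\cube$ satisfies $\Pr(S_N\in G)>0$ and
\begin{equation}
\label{eq:compare}
\Pr(y+S_n\in tG)\le C_r\,t^r(1+\|y\|)^r\,\Pr(S_N\in G)
\end{equation}
for all $N/2\le n\le N$, $y\in\Real^r$, and $t\ge1$.
\end{proposition}

\begin{theorem}[Mixture-level master inequality]
\label{thm:master}
Assume \textup{(B)} or \textup{(U)}, and $\Pr(E_N)>0$. For every $1\le m\le N/2$,
\begin{equation}
\label{eq:master}
\int\KL{L_{m,\mu}}{(\Pwin_\mu)^{\otimes m}}\,\Pi_N(d\mu)\le(C_r+8\Gamma_N)\,\frac mN .
\end{equation}
Consequently, for every $1\le m\le N$,
\begin{equation}
\label{eq:mastertv}
\int\TV{L_{m,\mu}-(\Pwin_\mu)^{\otimes m}}\,\Pi_N(d\mu)
\le\sqrt{(C_r+4\Gamma_N)\,\frac mN}.
\end{equation}
\end{theorem}

By convexity the same bounds hold between $\Qbb_N^{(m)}$ and
$\int(\Pwin_\mu)^{\otimes m}\Pi_N(d\mu)$. The theorem is valid at every horizon and
includes exact conditioning, $\varepsilon=0$. The model enters the right side only
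through $\Gamma_N$, which we now estimate.

\begin{proposition}[Bounds on the sensitivity]
\label{prop:gamma}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assume \textup{(B)}, $I_0(\mu)<\infty$, and $N\varepsilon\ge2\rho$. Then
$\gamma_N(\mu)\le C_r(1+b\Lambda)$, where $\Lambda=(I_0-I_\varepsilon)/\varepsilon$.
\item There are $b$ and $C$, depending only on $(M,r)$, such that for
$C/N\le\varepsilon\le1/C$ every $M$-regular $\mu$ satisfies \textup{(U)} and
$\gamma_N(\mu)\le C$.
\item If $\mu$ is $M$-regular, $W$ has nonempty interior, and $\varepsilon=0$, then
$\mu$ satisfies \textup{(U)} for large $N$, and $\gamma_N(\mu)=O(1)$.
\item Assume \textup{(F)}. Then $\Gamma_N=O(1)$ if $\Pi$ is a Dirichlet law, or if
$\Pstar_\mu$ is strictly positive for every minimizer $\mu$ of $I_0$ on $\supp\Pi$.
\item Assume \textup{(B)}. For every prior and $s>0$, the average of $\Gamma_N$ over
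$\varepsilon\in[s,2s]$ is at most
$\frac{2\rho}{Ns}\log\{1/\Pr(\langle g,\PN\rangle\in W_s)\}$.
\end{enumerate}
\end{proposition}

If $W$ has a supporting tilt $\mu_{\lambda^\star}$, then
$\Lambda\le|\lambda^\star|_1$ by \eqref{eq:slope}. Part (v) applies to any
nonparametric prior: if the constraint is only polynomially rare, then $\Gamma_N$ is
bounded on average over tolerances of order $\log N/N$ or larger.

\begin{corollary}[A single component]
\label{cor:single}
Let $\Pi=\delta_\mu$ and $1\le m\le N/2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Assume \textup{(B)}, $I_0<\infty$, and $N\varepsilon\ge2\rho$. Then
$\KL{L_{m,\mu}}{(\Pwin_\mu)^{\otimes m}}\le C_r(1+b\Lambda)\,m/N$.
\item If $\mu$ is $M$-regular, $W$ has nonempty interior, and $\varepsilon=0$, then
$\KL{L_{m,\mu}}{(\Pstar_\mu)^{\otimes m}}\le Cm/N$.
\item Assume \textup{(F)} and $\min_x\Pstar_\mu(x)>0$. Then
\begin{equation}
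\label{eq:new}
\TV{L_{m,\mu}-(\Pstar_\mu)^{\otimes m}}\le C\sqrt m\,\big(\varepsilon_N+N^{-1/2}\big).
\end{equation}
\end{enumerate}
Parts \textup{(b)} and \textup{(c)} hold for large $N$, with $C$ independent of $m$
and $N$.
\end{corollary}

The hypotheses of (c) follow from those of \citep[Theorem~3]{pz}, so \eqref{eq:new}
replaces \eqref{eq:old} wherever the latter was proved.

\subsection{Optimality}

\begin{theorem}[Matching lower bound]
\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every odd $N$,
every $\ell\in[1,N]$, and every $\varepsilon\in(0,1/8]$, there is a model
$(\mu,g,W)$ on four letters, with $r=1$, $b=2$ in \textup{(B)}, and
$\Lambda\le\ell+1$, such that
\[
\TV{L_{m,\mu}-(\Pwin_\mu)^{\otimes m}}\ge c\min\Big\{1,\sqrt{\ell m/N}\Big\}
\qquad\text{for all }1\le m\le N .
\]
\end{theorem}

When $N\varepsilon\ge2\rho$, these models have $\Gamma_N=O(\ell)$ by
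Proposition~\ref{prop:gamma}(i). Thus neither the factor $m/N$ nor the linear
dependence on $\Gamma_N$ can be improved in Theorem~\ref{thm:master}. The same is true
of the dependence on $b\Lambda$ in Corollary~\ref{cor:single}(a).

\section{The projected de Finetti limit with rates}
\label{sec:limit}

We now pass from $\Pwin_\mu$ to $\Pstar_\mu$ under the mixture. Let
$\widetilde\Pi_N$ be the law of $\Pstar_\mu$ when $\mu\sim\Pi_N$, and put
\[
\Delta_N(m)=\int\TV{L_{m,\mu}-(\Pstar_\mu)^{\otimes m}}\,\Pi_N(d\mu).
\]
Where $I_0(\mu)=\infty$, we assign $\Pstar_\mu$ an arbitrary fixed value. Hypothesis
(iii) of \citep[Theorem~4]{pz} is the statement that $\Delta_N(m)\to0$.

\begin{theorem}[Projected limit]
\label{thm:limit}
Let $\varepsilon_N\to0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{General state space.} Suppose $\Pi$-almost every $\mu$ is $M$-regular.
There is $C=C(M,r)$ such that, if $C/N\le\varepsilon_N\le1/C$, then
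\[
\Delta_N(m)\le C\sqrt m\,\big(\varepsilon_N+N^{-1/2}\big),\qquad 1\le m\le N .
\]
\item \emph{Finite alphabet.} Under \textup{(F)} alone, $\Delta_N(m)\to0$ for every
fixed $m$. If $\Pi_N\Rightarrow\Pi_E$, then $\mu\mapsto\Pstar_\mu$ is continuous on a
neighborhood of $\supp\Pi_E$, and $\widetilde\Pi_N$ converges to the image of $\Pi_E$
under this map.
\end{enumerate}
In both cases, $\Qbb_N^{(m)}$ converges weakly for every $m$ if and only if
$\widetilde\Pi_N$ has a weak limit $\widetilde\Pi$. The limit is then
$\int q^{\otimes m}\,\widetilde\Pi(dq)$.
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:gamma}(ii) gives (U) and
$\Pr_\mu(E_N^+)\le e^C\Pr_\mu(E_N)$ almost surely, so $\Gamma_N\le C$. By Pinsker's
inequality and Lemma~\ref{lem:stab},
\begin{equation}
\label{eq:transfer}
\TV{(\Pstar_\mu)^{\otimes m}-(\Pwin_\mu)^{\otimes m}}
\le\sqrt{m\KL{\Pstar_\mu}{\Pwin_\mu}/2}\le C\sqrt m\,\varepsilon_N .
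\end{equation}
Adding \eqref{eq:mastertv} proves the claim.

(b) By Lemma~\ref{lem:finite}, $\TV{\PN-\Pstar_\mu}\to0$ in probability given $E_N$.
Given $\mu$ and $\PN$, the block is a sample without replacement from $\PN$. Its law
differs from $\PN^{\otimes m}$ by at most the collision probability, which is below
$m^2/N$. Hence
\[
\Delta_N(m)\le m^2/N+m\,\Ex\big[\TV{\PN-\Pstar_\mu}\bigm| E_N\big]\longrightarrow0 .
\]
The same lemma places $\supp\Pi_E$ inside the open set $\{I_0<\infty\}$, on which the
projection is continuous. The continuous mapping theorem gives the limit of
$\widetilde\Pi_N$.

Finally, by \eqref{eq:mix}, $\Qbb_N^{(m)}$ is within $\Delta_N(m)$ of
$\int q^{\otimes m}\widetilde\Pi_N(dq)$. Infinite exchangeable sequences in a Polish
space converge in distribution if and only if their directing measures do
\citep[Chapter~3]{kallenberg}. This gives the last assertion.
\end{proof}

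\section{Examples}
\label{sec:examples}

\subsection{Bernoulli components}
\label{sec:bern}

The models in Theorem~\ref{thm:sharp} vary with $N$. Each term of \eqref{eq:new} is
also attained in a fixed model.

First take fair signs, $g(x)=x$, $W=[0,\infty)$, and $\varepsilon\le\beta N^{-1/2}$
for a fixed $\beta$, so that $\Pstar_\mu=\Pwin_\mu=\mu$. For $m\le N/2$, let $T$ be the
sum of the first $m$ signs and $T'$ the sum of the others. By symmetry,
\[
\Pr(T>0,E_N)-\Pr(T<0,E_N)=\Pr(T>0,\ -T\le T'+N\varepsilon<T).
\]
Given $0<T\le2\sqrt m$, the last event allows $T$ values of $T'$. For large $N$ each
has probability at least $c_\beta N^{-1/2}$, by the de Moivre--Laplace theorem. Also
$\Ex[T;\,0<T\le2\sqrt m]\ge\sqrt m/10$, since $\Ex|T|\ge\sqrt{m/2}$ and $\Ex T^2=m$.
Thus $\TV{L_{m,\mu}-\mu^{\otimes m}}$ is at least of order $\sqrt{m/N}$. In
particular, the rate $m/N$ of \citep{df} does not extend to all polyhedral windows.

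Next take the model of Example~\ref{ex:bern} with $\varepsilon\to0$, where
$\Pwin_\mu=\Ber(0.8-\varepsilon)$. For $m\le\varepsilon^{-2}$ the two product
projections are at distance of order $\varepsilon\sqrt m$, while $L_{m,\mu}$ is within
$C\sqrt{m/N}$ of $(\Pwin_\mu)^{\otimes m}$. If $\varepsilon\ge\beta N^{-1/2}$ with
$\beta$ large, the left side of \eqref{eq:new} is therefore of order
$\varepsilon\sqrt m$.

\subsection{A prior with three limits}
\label{sec:osc}

Let $\X=\{0,1\}^2$, $g(u,v)=u$, $W=\{1/3\}$, and $\varepsilon_N=9/(2N)$, so that
$N\varepsilon_N>c_{\mathrm{rnd}}=4$. Choose $0<p_1<1/3<p_2<1$ with a common value
$I^\star$ of $\KL{\Ber(1/3)}{\Ber(p_i)}$, and distinct positive laws $\nu_1,\nu_2$ on
$\{0,1\}$. Give prior mass $1/2$ to each $\mu_i=\Ber(p_i)\otimes\nu_i$. The projections
$\Ber(1/3)\otimes\nu_i$ are distinct, with multipliers $\lambda_1>0>\lambda_2$.

On $E_N$, the sum $\sum_ju_j-N/3$ takes the nine values $\theta_N+j$, $|j|\le4$. Here
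$\theta_N\in\{0,-\frac13,\frac13\}$ is determined by $N$ modulo $3$. Tilting to
$\Ber(1/3)$ and using the de Moivre--Laplace theorem,
\[
\Pr_{\mu_i}(E_N)\sim\frac{e^{-NI^\star}}{\sqrt{4\pi N/9}}\;
e^{-\lambda_i\theta_N}\sum_{|j|\le4}e^{-\lambda_ij}.
\]
The posterior odds are thus asymptotic to a positive constant times
$e^{-(\lambda_1-\lambda_2)\theta_N}$. Since $\Delta_N(1)\to0$, even the law of one
coordinate has three distinct limit points. The mechanism is the lattice phase in the
theorem of \citet{bahadurrao}; see \citep{balsubramani,lh} for related effects. Both
components satisfy all the standing assumptions of \citep{pz}, so those assumptions do
not make the limit unique.

\subsection{Gaussian scale mixtures}

Let $\mu=\mathcal N(\vartheta,V)$, $g(x)=x$, $W=\{\alpha\}$, and
$1/N\le\varepsilon\to0$. This case is discussed without rates in
\citep[Section~6.4]{pz}. Let $V$ have prior law $\pi$ with
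$\Ex(V^{1/2}+V^{-1/2})<\infty$. Given $V$, let $\vartheta$ have a density
$h(\cdot\mid V)$ that is bounded and Lipschitz uniformly in $V$, with
$\Ex h(\alpha\mid V)>0$. Put $\pi_\alpha(dV)\propto h(\alpha\mid V)\,\pi(dV)$. Then,
for large $N$ and all $m\le N$,
\begin{equation}
\label{eq:gauss}
\Big\lVert\Qbb_N^{(m)}-\int\mathcal N(\alpha,V)^{\otimes m}\,\pi_\alpha(dV)
\Big\rVert_{\mathrm{TV}}\le C\sqrt m\,\big(\varepsilon+N^{-1/2}\big).
\end{equation}

The components are not uniformly regular, so we use Theorem~\ref{thm:master} directly.
Every tilt is Gaussian with variance $V$, and (U) holds with $b=\sqrt{3V}$. With $\xi$
uniform on $[-1,1]$ and $Z$ an independent standard normal variable,
\[
\frac{\Pr(|\bar X_N-\alpha|\le t\mid V)}{2t}
=\Ex\big[h(\alpha+t\xi+Z\sqrt{V/N}\mid V)\bigm|V\big].
\]
The right side is bounded and equals $h(\alpha\mid V)+O(t+\sqrt{V/N})$. Hence
$\Pr(E_N)$ and $\Pr(E_N^+)$ are both of order $\varepsilon$, and $\Gamma_N=O(1)$.
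Moreover, the posterior of $V$ has a bounded density with respect to $\pi$, and lies
within $O(\varepsilon+N^{-1/2})$ of $\pi_\alpha$ in total variation. Finally,
$\Pstar_\mu=\mathcal N(\alpha,V)$ and
$\KL{\Pstar_\mu}{\Pwin_\mu}\le\varepsilon^2/(2V)$. Now \eqref{eq:mastertv} and the
first inequality in \eqref{eq:transfer} give \eqref{eq:gauss}.

\section{Discussion}
\label{sec:discussion}

For bounded moment functions, one number controls the local effect of a convex
constraint on any exchangeable sequence. The mixture of window projections is accurate
on blocks of length $o(N/(1+\Gamma_N))$, and in general on no longer blocks. Whether
that mixture converges is a separate question about its weights, which
Section~\ref{sec:osc} shows can depend on the arithmetic of $N$.

Three limitations remain. We have not tracked the growth of $c_r$ and $C_r$ with $r$.
The optimality is a worst-case statement: a particular model can converge faster, as
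in the exact-sum setting of \citep{df}. Finally, Theorem~\ref{thm:limit} reduces
convergence of the predictions to convergence of $\widetilde\Pi_N$, but does not
identify the limiting weights for a general prior.

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\hline
Symbol & Meaning & Defined\\
\hline
$W_t$, $E_N$ & moment window, constraint event & \S\ref{sec:experiment}\\
$L_{m,\mu}$, $\Qbb_N^{(m)}$, $\Pi_N$ & block laws, constraint posterior & \eqref{eq:mix}\\
$\cE_t$, $I_t$ & feasible laws, least divergence & \S\ref{sec:tilts}\\
$\Pstar_\mu$, $\Pwin_\mu$ & projections for $W$ and $W_\varepsilon$ & \S\ref{sec:tilts}\\
$b$, $\rho=c_rb$ & scale, widening constant & \eqref{eq:scale}\\
$E_N^+$, $\Gamma_N$, $\gamma_N(\mu)$ & widened event, sensitivities & \eqref{eq:gamma}\\
$\Lambda$ & $(I_0-I_\varepsilon)/\varepsilon$ & Prop.~\ref{prop:gamma}\\
$\widetilde\Pi_N$, $\Delta_N(m)$ & projected posterior, averaged error & \S\ref{sec:limit}\\
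\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{The comparison bound}

In this subsection $c$ and $C$ are positive constants depending only on $r$. Let
$\Sigma$ be the covariance of $Y_1$, and put
\[
H=\mathrm{Id}+N\Sigma,\qquad v=(\det H)^{1/2},\qquad
\|x\|=|H^{-1/2}x|\le|x|,\qquad p=2r+2 .
\]

\begin{lemma}[Probabilities of cubes]
\label{lem:cubes}
There are $\eta,\delta\in(0,1]$ and $R\ge1$, depending only on $r$, such that if $Y_1$
has scale $\eta$, then $\Ex\|S_n\|^p\le C$ for $n\le N$, and
\begin{align}
\Pr(S_n\in x+\cube)&\le C\,v^{-1}(1+\|x\|)^{-p}
&&(N/2\le n\le N,\ x\in\Real^r),\label{eq:up}\\
\Pr(S_N\in x+R\cube)&\ge c\,v^{-1}&&(\|x\|\le\delta).\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
All constants below are uniform in $\eta\le1$; we choose $\eta$ at the end.

\emph{Moments.} We have $N\Ex\|Y_1\|^2=\operatorname{tr}(N\Sigma H^{-1})\le r$.
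Summing \eqref{eq:scale} over the rows $u$ of $H^{-1/2}$ gives
$N\Ex\|Y_1\|^p\le N\Ex[\|Y_1\|^2|Y_1|^{2r}]\le r$. Rosenthal's inequality
\citep{rosenthal}, applied to each coordinate of $H^{-1/2}S_n$, gives
\[
\Ex\|S_n\|^p\le C\big\{(n\Ex\|Y_1\|^2)^{p/2}+n\Ex\|Y_1\|^p\big\}\le C .
\]

\emph{The characteristic function.} Let $\phi(t)=\Ex e^{it\cdot Y_1}$ and
$q=t^\top\Sigma t$. By \eqref{eq:scale} and Jensen's inequality,
$q^{3/2}\le\Ex|t\cdot Y_1|^3\le\eta|t|q$, so $q\le\eta^2|t|^2$. For $|t|\le1$, Taylor's
theorem gives $|\phi-1+q/2|\le\eta q/6$. Therefore $|\phi-e^{-q/2}|\le\eta q/3$, and
\begin{equation}
\label{eq:cf}
|\phi|\le e^{-q/3},\qquad |\phi^N-e^{-Nq/2}|\le\eta Nq\,e^{-Nq/3}\qquad(|t|\le1).
\end{equation}
Write $h=t^\top Ht$. For $|t|\le1$ we have $h-1\le Nq\le h$. A linear change of
variables gives $\int(1+h)e^{-h/24}dt=C/v$.

Fix a smooth even probability density $w_0$ supported in $\{|t|\le1/(2\sqrt r)\}$. Put
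$w=w_0*w_0$ and $\kappa(x)=\int e^{it\cdot x}w(t)\,dt$. Then $w(0)>0$, and $\kappa$ is
a Schwartz function with $0\le\kappa\le1$ and $\kappa\ge\cos1>1/2$ on $\cube$.

\emph{Upper bound.} For $N/8\le n\le N$ and every $x$,
\begin{equation}
\label{eq:flat}
\Pr(S_n\in x+\cube)\le2\,\Ex\kappa(S_n-x)\le2\int w\,|\phi|^n\,dt\le C/v .
\end{equation}
If $N\le3$ then $v\le2^r$, and the final bound is trivial for every $n\ge0$. So for
$n\ge N/2$ we can split $S_n$ into two independent sums, of lengths
$\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, that both obey this bound. If
$\|x\|\ge2\sqrt r$ and $S_n\in x+\cube$, one of the two sums has norm at least
$\|x\|/4$. This has probability at most $C\|x\|^{-p}$. Given that sum, the other must
lie in a specified translate of $\cube$, which has probability at most $C/v$. Together
with \eqref{eq:flat} for $\|x\|<2\sqrt r$, this proves \eqref{eq:up}.

\emph{Lower bound.} Since $\cos(t\cdot x)\ge1-h\|x\|^2/2$, \eqref{eq:cf} gives
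\[
\Ex\kappa(S_N-x)\ge\int w\,e^{-Nq/2}\,dt-(\|x\|^2+\eta)\int w\,h\,e^{-Nq/3}\,dt .
\]
The second integral is at most $C/v$. For a small $c$, we have $w\ge w(0)/2$ on the
ellipsoid $\{h\le c\}$, because $|t|^2\le h$. Hence the first integral is at least
$4c_0/v$ for some $c_0=c_0(r)>0$. Choose $\eta$ and $\delta$ so that
$\Ex\kappa(S_N-x)\ge2c_0/v$ for $\|x\|\le\delta$. By \eqref{eq:flat},
\[
\Ex[\kappa(S_N-x);\,S_N-x\notin R\cube]
\le\frac Cv\sum_{z\in\mathbb Z^r,\ |z|_\infty\ge R-1}\ \sup_{z+\cube}\kappa
\le\frac{c_0}v
\]
once $R$ is large. As $\kappa\le1$, \eqref{eq:low} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Take $c_r=2R/\eta$. After rescaling the vectors we may assume $b=\eta$, so that
$G\supseteq2R\cube$. The moment bound is part of Lemma~\ref{lem:cubes}. Let
$G_0=\{x\in\frac12G:\|x\|\le\delta\}$, a set of positive volume. Convexity gives
$G_0+R\cube\subseteq G$. Integrating \eqref{eq:low} over $G_0$,
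\begin{equation}
\label{eq:vol}
c\,v^{-1}\vol(G_0)\le\int_{G_0}\Pr(S_N\in x+R\cube)\,dx\le(2R)^r\,\Pr(S_N\in G).
\end{equation}
In the other direction, $tG+\cube\subseteq2tG$. By Fubini's theorem and \eqref{eq:up},
\begin{align*}
2^r\,\Pr(y+S_n\in tG)&\le\int_{2tG}\Pr(S_n\in x-y+\cube)\,dx\\
&\le\frac Cv\sum_{j\ge0}2^{-jp}\vol\{x\in2tG:\|x-y\|\le2^j\}.
\end{align*}
The $j$th set is contained in $sG_0$ with $s=4t\,2^j(1+\|y\|)/\delta$. Since $p>r$, the
right side is at most $Ct^r(1+\|y\|)^r\,v^{-1}\vol(G_0)$. Now use \eqref{eq:vol}.
\end{proof}

\subsection{The master inequality}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Fix $\mu$ with $\Pr_\mu(E_N)>0$, and write $L_m$, $\Pwin$, and $\gamma$ for
$L_{m,\mu}$, $\Pwin_\mu$, and $\gamma_N(\mu)$. The law $L_1$ has a bounded density with
respect to $\mu$. Provided $g$ is $L_1$-integrable, convexity gives
\begin{equation}
\label{eq:bary}
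\langle g,L_1\rangle=\Ex_\mu[\langle g,\PN\rangle\mid E_N]\in W_\varepsilon .
\end{equation}
Under (B) this shows that $I_\varepsilon<\infty$, so $\Pwin$ exists and
\eqref{eq:exist} applies. Thus, under either assumption, $W_{\varepsilon+\rho/N}$ has a
supporting tilt $P=\mu_\lambda$ with scale $b$. Let $a$ be its mean.

\emph{Step 1: geometry.} Put $S_n=\sum_{i\le n}(g(X_i)-a)$, $A=\rho|\lambda|_1$, and
$J(s)=\lambda\cdot s-A$. Define
\[
K=N(W_\varepsilon-a),\qquad K^+=N(W_{\varepsilon+2\rho/N}-a),\qquad
G=K^+\cap\{J\le1\}.
\]
Then $E_N=\{S_N\in K\}$ and $E_N^+=\{S_N\in K^+\}$. Since
$a\in W_{\varepsilon+\rho/N}$ and $J\le0$ on $\rho\cube$, we have
$\rho\cube\subseteq G$. By \eqref{eq:slope}, $J\ge0$ on $K$. Because $K^+$ is convex
and contains $0$, and $A+j\le j(A+1)$,
\[
K\cap\{J\le j\}\subseteq jG\qquad(j=1,2,\dots).
\]
Let $p_G=\Pr_P(S_N\in G)>0$. Cut $K$ into the slices $\{j-1\le J<j\}$ and apply
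Proposition~\ref{prop:compare} to each. For $N/2\le n\le N$ and every $y$,
\begin{equation}
\label{eq:slices}
\begin{aligned}
\Ex_P\big[e^{-J(y+S_n)/2}\one_K(y+S_n)\big]
&\le C_r\sum_{j\ge1}e^{-(j-1)/2}j^r(1+\|y\|)^rp_G\\
&\le C_r(1+\|y\|)^rp_G .
\end{aligned}
\end{equation}

\emph{Step 2: the normalizer.} The density of $\mu^{\otimes N}$ with respect to
$P^{\otimes N}$ is proportional to $e^{-J(S_N)}$. Hence $L_N$ has density
$Z^{-1}e^{-J(S_N)}\one_K(S_N)$, where by the definition of $\gamma$,
\begin{equation}
\label{eq:Z}
Z=\Ex_P\big[e^{-J(S_N)}\one_K(S_N)\big]
=e^{-\gamma}\,\Ex_P\big[e^{-J(S_N)}\one_{K^+}(S_N)\big]\ge e^{-\gamma-1}p_G .
\end{equation}
This density is bounded. So $g$ is $L_1$-integrable, and \eqref{eq:bary} holds under
(U) as well.

\emph{Step 3: half of the horizon.} Let $n=\lfloor N/2\rfloor$, so that $n\ge N/3$,
and let $f=dL_n/dP^{\otimes n}$. Integrate out the last $N-n$ coordinates. Since
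$e^{-J}\le e^{-J/2}$ on $K$, \eqref{eq:slices} and \eqref{eq:Z} give
\[
f\le C_r\,e^\gamma(1+\|S_n\|)^r .
\]
By Jensen's inequality, $\KL{L_n}{P^{\otimes n}}\le\log\Ex_Pf^2\le C_r+2\gamma$. Then
\eqref{eq:han} yields
\begin{equation}
\label{eq:outer}
\KL{L_m}{P^{\otimes m}}\le(C_r+6\gamma)\,m/N .
\end{equation}

\emph{Step 4: return to the original window.} Apply \eqref{eq:slices} to $S_N$ with
$y=0$, and divide by $Z$. This gives
$\Ex_\mu[e^{J(S_N)/2}\mid E_N]\le C_re^\gamma$, and so
\[
\Ex_\mu[J(S_N)\mid E_N]\le C_r+2\gamma .
\]
By \eqref{eq:slope}, $I_\varepsilon\ge\KL P\mu+A/N$. Using \eqref{eq:bary},
\eqref{eq:pyth}, and \eqref{eq:tilt},
\[
\KL{L_1}{\Pwin}\le\KL{L_1}\mu-I_\varepsilon
\le\KL{L_1}P+\frac1N\,\Ex_\mu[J(S_N)\mid E_N].
\]
Apply \eqref{eq:split} with the reference laws $\Pwin$ and $P$, and then
\eqref{eq:outer}:
\[
\KL{L_m}{(\Pwin)^{\otimes m}}\le\KL{L_m}{P^{\otimes m}}+(C_r+2\gamma)\frac mN
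\le(C_r+8\gamma)\frac mN .
\]

\emph{Step 5: mixing.} By the definition of $\Pi_N$,
\[
\int e^{\gamma_N(\mu)}\,\Pi_N(d\mu)
\le\frac{\int\Pr_\mu(E_N^+)\,\Pi(d\mu)}{\Pr(E_N)}=e^{\Gamma_N}.
\]
Jensen's inequality gives $\int\gamma_N\,d\Pi_N\le\Gamma_N$, which proves
\eqref{eq:master}. For $m\le N/2$, \eqref{eq:mastertv} follows from the Pinsker and
Cauchy--Schwarz inequalities. For $m>N/2$ it is trivial once $C_r\ge2$.
\end{proof}

\subsection{Sensitivity and window transfer}

\begin{lemma}[Inner tilt]
\label{lem:inner}
Suppose a tilt $P=\mu_\lambda$ has mean $a$ and scale $b$, that
$a+(\rho/N)\cube\subseteq W_\varepsilon$, and that $\lambda\cdot(w-a)\ge-A/N$ for all
$w\in W_\varepsilon$. Then $\Pr_\mu(E_N)>0$ and $\gamma_N(\mu)\le C_r+4A$.
\end{lemma}

\begin{proof}
Let $K=N(W_\varepsilon-a)$ and $K^+=K+2\rho\cube$. Since $\rho\cube\subseteq K$, we have
$A\ge\rho|\lambda|_1$ and $K^+\subseteq3K$. The set
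$G=K\cap\{\lambda\cdot s\le A+1\}$ contains $\rho\cube$; put
$p_G=\Pr_P(S_N\in G)>0$. On $K^+$ we have $\lambda\cdot s\ge-3A$, and the part of $K^+$
where $j-1\le\lambda\cdot s+3A<j$ lies in $3jG$. Summing \eqref{eq:compare} over
$j\ge1$ gives the first of the bounds
\[
\Ex_P\big[e^{-\lambda\cdot S_N}\one_{K^+}(S_N)\big]\le C_r\,e^{3A}p_G,\qquad
\Ex_P\big[e^{-\lambda\cdot S_N}\one_K(S_N)\big]\ge e^{-A-1}p_G .
\]
The second follows by restricting to $G$. The ratio of the two expectations is
$e^{\gamma_N(\mu)}$.
\end{proof}

\begin{lemma}[Window stability]
\label{lem:stab}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $b,C$, depending only on $(M,r)$, such that for $M$-regular $\mu$ and
$0\le t\le1/C$ the set $W_t$ has a supporting tilt with scale $b$ and
$|\lambda-\lambda^\star|_1\le Ct$. Moreover
$\KL{\Pstar_\mu}{\Pwin_\mu}\le C\varepsilon^2$ for $\varepsilon\le1/C$.
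\item If $\mu$ is $M$-regular and $w_0\in W$, then for small $\tau>0$ the set
$(1-\tau)W+\tau w_0$ has a supporting tilt with scale $b$, and
$\lambda\to\lambda^\star$ as $\tau\to0$.
\item Under \textup{(F)}, if $\min_x\Pstar_\mu(x)>0$, then
$\KL{\Pstar_\mu}{\Pwin_\mu}=O(\varepsilon^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\mu_{\lambda^\star}$ supports $W$ and $\mu_{\lambda^\bullet}$ supports
$W_\varepsilon$, with means $a^\star$ and $a^\bullet$. By \eqref{eq:tilt} and
\eqref{eq:slope},
\begin{equation}
\label{eq:dual}
\KL{\Pstar_\mu}{\Pwin_\mu}=I_0-I_\varepsilon-\lambda^\bullet\cdot(a^\star-a^\bullet)
\le\varepsilon|\lambda^\star|_1-\varepsilon|\lambda^\bullet|_1
\le\varepsilon|\lambda^\star-\lambda^\bullet|_1 .
\end{equation}

(a), (b) For $|\lambda-\lambda^\star|\le1/(2M)$, the density
$d\mu_\lambda/d\Pstar_\mu$ is at most $e^{|g-a^\star|/(2M)}$. So the moments of
$g-a^\star$ under $\mu_\lambda$ up to order $2r+2$, and the third derivatives of $\psi$,
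are bounded in terms of $(M,r)$. On a ball $|\lambda-\lambda^\star|\le t_0(M,r)$ we
therefore have $\nabla^2\psi\succeq(2M)^{-1}\mathrm{Id}$, and all tilts in the ball
have a common scale $b(M,r)$. On this ball,
\[
\Phi_W(\lambda)\le\lambda\cdot a^\star-\psi(\lambda)
\le\Phi_W(\lambda^\star)-\frac{|\lambda-\lambda^\star|^2}{4M}.
\]
If an $\ell$-Lipschitz function is added to $\Phi_W$, the maximum over the ball is thus
attained within $4M\ell$ of $\lambda^\star$. It is a local maximum when $4M\ell<t_0$.
Apply this to
\[
\Phi_{W_t}(\lambda)=\Phi_W(\lambda)-t|\lambda|_1,\qquad
\frac{\Phi_{(1-\tau)W+\tau w_0}(\lambda)}{1-\tau}
=\Phi_W(\lambda)+\frac{\tau}{1-\tau}\{\lambda\cdot w_0-\psi(\lambda)\}.
\]
Section~\ref{sec:tilts} gives the supporting tilts, and \eqref{eq:dual} gives the
entropy bound.

(c) The constraints are linear and $\Pstar_\mu$ is interior, so the
Karush--Kuhn--Tucker conditions make it a supporting tilt. Its multipliers are exactly
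the solutions of the following system: $\lambda_j\ge0$ for each inequality,
$\lambda_j=0$ for each inequality that is slack at $\Pstar_\mu$, and
\[
\lambda\cdot(g(x)-g(1))=\log\frac{\Pstar_\mu(x)\,\mu(1)}{\Pstar_\mu(1)\,\mu(x)}
\qquad(x\in\X).
\]
By \eqref{eq:exist}, $\Pwin_\mu$ is a supporting tilt $\mu_{\lambda^\bullet}$. The
first inequality in \eqref{eq:dual} shows that $\Pwin_\mu\to\Pstar_\mu$. For small
$\varepsilon$, the vector $\lambda^\bullet$ therefore satisfies the sign and slackness
conditions, and it satisfies the displayed equations up to
$O(\TV{\Pstar_\mu-\Pwin_\mu})$. By Hoffman's theorem \citep{hoffman}, the distance from
a point to the solution set of a consistent linear system is at most a constant,
depending only on the matrix, times the largest violation. So some multiplier
$\lambda^\star$ has
$|\lambda^\star-\lambda^\bullet|_1\le C\,\KL{\Pstar_\mu}{\Pwin_\mu}^{1/2}$. Insert this
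in \eqref{eq:dual}.
\end{proof}

Under (F), every probability vector can be rounded to a type with denominator $N$
without enlarging its support. Each coordinate moves by at most $1/N$, and each moment
by at most $c_{\mathrm{rnd}}/N$. There are at most $(N+1)^k$ types, and
\citep[Theorem~11.1.4]{coverthomas}
\begin{equation}
\label{eq:types}
(N+1)^{-k}e^{-N\KL Q\mu}\le\Pr_\mu(\PN=Q)\le e^{-N\KL Q\mu}.
\end{equation}

\begin{lemma}[Joint concentration]
\label{lem:finite}
Under \textup{(F)}, the set $\{I_0<\infty\}$ is open and $\mu\mapsto\Pstar_\mu$ is
continuous on it. Conditionally on $E_N$, or on $E_N^+$, the distance from $(\mu,\PN)$
to the compact set
$\mathcal G=\{(\nu,\Pstar_\nu):\nu\in\supp\Pi,\ I_0(\nu)=I^\star\}$ tends to zero in
probability.
\end{lemma}

\begin{proof}
If $\mu_n\to\mu$ and $I_0(\mu)<\infty$, then
$\limsup I_0(\mu_n)\le\lim\KL{\Pstar_\mu}{\mu_n}=I_0(\mu)$. By joint lower
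semicontinuity of $D$, every limit point of $\Pstar_{\mu_n}$ is a projection of $\mu$,
and so equals $\Pstar_\mu$. This proves the first claim.

The set $\mathcal G$ consists of the minimizers of $(\nu,Q)\mapsto\KL Q\nu$ on
$\supp\Pi\times\cE_0$, so it is nonempty and compact. Pick $(\nu,Q)\in\mathcal G$ and
round $Q$ to a type $Q_N\in\cE_{\varepsilon_N}$. For each $\delta>0$ and large $N$, we
have $\KL{Q_N}\mu\le I^\star+\delta$ for all $\mu$ in a fixed neighborhood of $\nu$. By
\eqref{eq:types}, $\Pr(E_N)\ge e^{-NI^\star-o(N)}$.

Now let $O\supseteq\mathcal G$ be open. Compactness and lower semicontinuity give
$\delta>0$ such that $\KL Q\mu\ge I^\star+\delta$ on
$(\supp\Pi\times\cE_{\varepsilon_N+2\rho/N})\setminus O$ for large $N$. Hence
\[
\Pr\big(E_N^+,\ (\mu,\PN)\notin O\big)\le(N+1)^ke^{-N(I^\star+\delta)}=o(\Pr(E_N)).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
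(i) Put $s=\varepsilon-\rho/N\ge\varepsilon/2$. By \eqref{eq:exist} and
\eqref{eq:slope}, $W_s$ has a supporting tilt with
$|\lambda|_1\le(I_0-I_s)/s\le2\Lambda$. Lemma~\ref{lem:inner} applies with
$A=\rho|\lambda|_1$.

(ii) For large $C$, Lemma~\ref{lem:stab}(a) supplies the tilts for $t=\varepsilon$ and
$t=\varepsilon\pm\rho/N$. This gives (U). Apply Lemma~\ref{lem:inner} to the tilt for
$\varepsilon-\rho/N$, again with $A=\rho|\lambda|_1$.

(iii) Condition (U) follows from Lemma~\ref{lem:stab}(a). Choose $w_0$ and $s>0$ with
$w_0+s\cube\subseteq W$. Put $\tau=\rho/(Ns)$ and $F=(1-\tau)W+\tau w_0$, so that
$F+(\rho/N)\cube\subseteq W$. The tilt supporting $F$ in Lemma~\ref{lem:stab}(b)
satisfies
\[
\lambda\cdot(w-a)\ge-\frac\tau{1-\tau}\,\lambda\cdot(w_0-a)\qquad(w\in W).
\]
So Lemma~\ref{lem:inner} applies with $A=O(1)$.

(iv) By Hoffman's theorem, every type $Q\in\cE_{\varepsilon+2\rho/N}$ is within
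$O(1/N)$ of $\cE_{\varepsilon-c_{\mathrm{rnd}}/N}$. Rounding gives a type
$Q'\in\cE_\varepsilon$ with $|Q-Q'|=O(1/N)$. Each $Q'$ has a bounded number of
preimages. Under a Dirichlet prior with parameters $\beta_x$, the probability
$\Pr(\PN=Q)$ is proportional, up to bounded factors, to $\prod_x(NQ(x)+1)^{\beta_x-1}$.
Thus $\Pr(\PN=Q)\le C\,\Pr(\PN=Q')$, and we sum over $Q$.

In the other case, both laws in each pair of $\mathcal G$ are strictly positive. By
Lemma~\ref{lem:finite} there is $c>0$ such that, for large $N$, at least half of
$\Pr(E_N^+)$ comes from pairs $(\mu,Q)$ with all coordinates at least $c$. For such
pairs the multinomial formula gives $\Pr_\mu(\PN=Q)\le C\,\Pr_\mu(\PN=Q')$. Sum over $Q$
and integrate over $\mu$.

(v) The function $F(t)=-\log\Pr(\langle g,\PN\rangle\in W_t)$ is nonnegative and
nonincreasing. With $h=2\rho/N$,
\[
\int_s^{2s}\{F(t)-F(t+h)\}\,dt\le\int_s^{s+h}F(t)\,dt\le hF(s).\qedhere
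\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Combine Theorem~\ref{thm:master} with parts (i), (iii), and (iv) of
Proposition~\ref{prop:gamma}, respectively. For (c), add the window transfer
\eqref{eq:transfer}, which holds by Lemma~\ref{lem:stab}(c).
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We perturb a lattice statistic by a term that the projection responds to, but that is
almost always too small to affect the constraint. Let $\theta\in(0,1/2]$ be a small
absolute constant, and put $\sigma=\theta/\sqrt{N\ell}$. Take
\[
\X=\{\pm\tfrac12\}\times\{\pm1\},\qquad g(u,v)=u+\sigma v,\qquad
\mu\propto e^{-\ell g},\qquad W=[\varepsilon,\infty).
\]
Then $W_\varepsilon=[0,\infty)$, and $\Pwin_\mu=\mu_\ell$ is uniform. The tilt
$\mu_{\ell+1}$ has mean at least $\frac12\tanh\frac12>\frac18$, so
$\Lambda\le\lambda^\star\le\ell+1$.

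Under $\Pr_\mu$ the variables $U=\sum_iu_i$ and $z=\sigma\sum_iv_i$ are independent, and
$E_N=\{U\ge-z\}$. The $v_i$ are i.i.d.\ with a law $\nu$ of mean $-\tanh(\ell\sigma)$.
Given $E_N$, the density of $v_{1:N}$ with respect to $\nu^{\otimes N}$ is proportional
to
\[
\omega=\Pr_\mu(U\ge-z\mid z)\big/\Pr_\mu(U\ge0).
\]
As $N$ is odd, $U\in\mathbb Z+\frac12$, so $\omega=1$ when $|z|<\frac12$. The probability
$\Pr_\mu(U=u)$ is proportional to $\binom N{N/2+u}e^{-\ell u}$, and is therefore at most
$e^{-\ell(u-1/2)}\Pr_\mu(U=\frac12)$. Hence $\omega\le2e^{\ell j}$ when
$|z|<j+\frac12$. Also $|\Ex z|\le N\ell\sigma^2=\theta^2\le\frac14$, so Hoeffding's
inequality gives
\[
\Pr_\mu\big(|z|\ge j-\tfrac12\big)\le2e^{-j^2\ell/(32\theta^2)}\qquad(j\ge1).
\]
For small $\theta$ it follows that, uniformly in $\ell\ge1$,
\[
\Ex(\omega-1)^2\le8\sum_{j\ge1}e^{2\ell j-j^2\ell/(32\theta^2)}\le\theta^4 .
\]
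The relative entropy of the conditional law of $v_{1:N}$ from $\nu^{\otimes N}$ is then
at most $\operatorname{Var}(\omega)/(\Ex\omega)^2\le2\theta^4$. By \eqref{eq:han} and
Pinsker's inequality, the conditional law of $v_{1:m}$ is within $\theta^2\sqrt{m/N}$ of
$\nu^{\otimes m}$.

Under $(\Pwin_\mu)^{\otimes m}$ the $v_i$ are fair signs. By the standard binomial
estimate, the distance between $m$ fair signs and $m$ i.i.d.\ signs of mean $t$ is at
least $c'\min\{1,|t|\sqrt m\}$ for an absolute $c'>0$. Here
$|t|=\tanh(\ell\sigma)\ge\frac\theta2\sqrt{\ell/N}$. Therefore
\[
\TV{L_{m,\mu}-(\Pwin_\mu)^{\otimes m}}
\ge\frac{c'\theta}2\min\Big\{1,\sqrt{\ell m/N}\Big\}-\theta^2\sqrt{m/N}.
\]
Since $\sqrt{m/N}\le\min\{1,\sqrt{\ell m/N}\}$, it suffices to take $\theta\le c'/4$.
\end{proof}

\end{document}
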